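# Sparse High-order Laplacians on Data Manifolds without the Strong Density Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial fitting is a standard way to discretize the Laplace–Beltrami operator $\Delta$ on a point cloud. However, its convergence rates rely on a sampling density that is bounded below on a regular support. We remove this assumption. We estimate any power $\Delta^p$ on an unknown $m$-dimensional manifold with a bounded number of nonzero weights per point and no bandwidth. The sampling distribution may be singular: we only require that balls of radius $r$ have mass $O(r^d)$ for some $d>m-1$, and this threshold is sharp. Over independent samples of this kind, we determine the whole minimax distribution of the error up to constants. For functions with Lipschitz Hessian, an upper bound on the density already gives the optimal typical error $u^{-1/m}$ from $u$ points, while the minimax mean squared error becomes $u^{-3/(2m+1)}$.

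## 1. Introduction

High-order regularizers on data manifolds are built from local estimates of derivatives. Kim, Tompkin, Pfister and Theobalt [13] justified their construction by proving that the Hessian trace of a local quadratic fit converges to the Laplace–Beltrami operator. Their result uses the *strong density assumption* of Audibert and Tsybakov [3], which places a fixed amount of data per unit volume around every point of the support.

This assumption is restrictive. It excludes densities that fade to zero, supports with cusps, and all singular distributions. Its constants also degenerate when the data concentrate in thin layers. The nearest neighbors of a point then lie close to a hypersurface and say little about derivatives across it.

Later work has extended the analysis in several directions. Chen and Wu [8] treat quadratic fits with nonuniform sampling and boundary. Jiang et al. [12] use polynomials of higher degree, and Aamari and Levrard [1] give minimax rates for tangent spaces and curvature. Recently, Tapiro Moshe et al. [18] proved rates for derivatives of moving least squares, assuming two-sided density bounds and a cone condition. To our knowledge, the available rates for derivatives all need a lower bound on the local mass of the distribution. Rates without such a bound are known for function values [14], which do not require the data to spread in every direction.

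We show that no lower bound is needed. Our weights are a relaxed form of the $\ell_1$-minimal differentiation formulas of Seibold [17] and of Davydov and Schaback [11]. We apply them on a fitted polynomial patch, in the spirit of [1, 15]. Davydov and Schaback bound the error of such formulas by a *growth function* of the point set. Our main contribution is a sharp estimate of this function for random points under a one-sided mass condition, with a matching lower bound for all methods. The threshold $m-1$ is familiar from Remez inequalities for a single polynomial [6, 19]. The difficulty here is that each data point has its own worst polynomial, which depends on the sample.

All proofs are in the supplemental material at the end of the paper.

## 2. Problem statement

Fix an integer $p\ge1$ and a real number $s>j:=2p$, and put $\ell=\lceil s\rceil-1$. The $C^s$ norm controls the derivatives up to order $\ell$ and the $(s-\ell)$-Hölder constant of those of order $\ell$. Thus $s=3$ means a Lipschitz Hessian.

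Let $M\subset\mathbb R^n$ be a compact $m$-dimensional $C^s$ submanifold without boundary. Norms of functions on $M$ are taken in a fixed finite atlas. The points $\mathcal X=\{X_1,\dots,X_u\}\subset M$ are independent, with laws $P_1,\dots,P_u$ and *mean law* $P=\frac1u\sum_iP_i$. This covers both i.i.d. and stratified sampling. The support of $P$ can be any closed subset of $M$.

The strong density assumption asks that $P$ have a density bounded above and below on its support, and that the support fill a fixed fraction of each small ball centered in it. Under this assumption, for i.i.d. data, Kim et al. [13, Proposition 1] show that the quadratic least-squares fit $q$ to the $k_\epsilon$ points within distance $\epsilon$ of $X$ satisfies
$$
|\operatorname{tr}\operatorname{Hess}q-\Delta f(X)|^2\le C\frac{k_\epsilon}{u\epsilon^m}\,\epsilon^2\gamma^2 \tag{1}
$$
with probability at least $1-(m^2+3m)e^{-cu\epsilon^m}$. Here $\gamma$ is the Lipschitz constant of the Hessian of $f$.

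A *method* is any rule that computes a number $\widehat{\Delta^p}f(X)$ from $X$, $\mathcal X$, and the values of $f$ at these points. A regularizer acts on functions that are chosen after seeing $\mathcal X$, so we measure the operator error
$$
\operatorname{err}(X)=\sup_{\|f\|_{C^s}\le1}\big|\widehat{\Delta^p}f(X)-\Delta^pf(X)\big|. \tag{2}
$$
Our goal is to control this error at the data points, where the regularizer is evaluated.

## 3. Local minimal stencils

Let $\mathcal P$ be the space of polynomials $q(y)=\sum_{1\le|\alpha|\le\ell}q_\alpha y^\alpha$ on $\mathbb R^m$, with norm $\|q\|=\max_\alpha|q_\alpha|$. Its dimension is $k=\binom{m+\ell}{m}-1$. For $X\in M$, write $z_i=X_i-X$.

**A polynomial patch.** Consider a projection $\pi:\mathbb R^n\to\mathbb R^m$ onto $m$ of the coordinates, and a map $\varphi\in\mathcal P^n$ with $\pi\circ\varphi=\mathrm{id}$. We choose the pair $(\pi,\varphi)$ that minimizes $\Lambda$ subject to
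$$
\max_{a\le n}\|\varphi_a\|\le\Lambda,\qquad |z_i-\varphi(\pi z_i)|_\infty\le\Lambda|z_i|^s\quad\text{for all }i. \tag{3}
$$
For each $\pi$ this is a linear program. Let $\Delta_\varphi$ be the Laplace–Beltrami operator of the metric $D\varphi^\top D\varphi$, and put $b_\alpha=(\Delta_\varphi^p\,y^\alpha)(0)$.

**Weights.** We choose $W\in\mathbb R^u$ to minimize
$$
\sum_i|W_i|\,|z_i|^s+\sum_{1\le|\alpha|\le\ell}\Big|b_\alpha-\sum_iW_i(\pi z_i)^\alpha\Big|. \tag{4}
$$
In standard form, this linear program has $k$ equality constraints. We take a basic optimal solution, which has at most $k$ nonzero weights. Ties are broken by a fixed measurable rule. Our estimator is
$$
\widehat{\Delta^p}f(X)=\sum_iW_i\big(f(X_i)-f(X)\big). \tag{5}
$$

**Summary.** The construction uses only $\mathcal X$, $m$, $s$ and $p$. Applying it at each $X_i$ gives a matrix $B$ with at most $k+1$ nonzero entries per row. The regularization matrix $B^\top B$ therefore has $O(u)$ nonzero entries. For $s=3$, we have $k=m(m+3)/2$, the number of unknowns in the quadratic fit of [13].

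### 3.1. Relation between $\widehat{\Delta^p}$ and $\Delta^p$

**Definition 1.** Let $m-1<d\le\bar d\le m$ and $A\ge1$. The sample is *$(d,\bar d)$-spread* with constant $A$ if
$$
P(\mathcal B(X,r))\le Ar^d\qquad\text{for all }X\in\mathbb R^n,\ r>0, \tag{6}
$$
and, for each $r\le1$, the support of $P$ can be covered by $Ar^{-\bar d}$ balls of radius $r$.

For $\bar d=m$, the covering condition holds automatically once $A$ is large. Hence the Frostman condition (Eq. 6) is the only real assumption, and $\bar d$ records a possible gain from a small support. Every bounded density satisfies the definition with $d=\bar d=m$.

Below, $c,C>0$ and the constants in $\asymp$ depend only on $M$, its atlas, $s$, $p$, $d$, $\bar d$ and $A$. Define
$$
\theta=d-m+1,\qquad \beta=\frac{j(m-1)}{j(m-1)+s\theta},\qquad F(h)=\min\Big\{1,\frac{(uh^d)^\beta}{uh^{\bar d}}\Big\}. \tag{7}
$$

**Theorem 1.** *Let $u\ge1$ and $0<h\le1$.*

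*(a) For every $(d,\bar d)$-spread sample, the estimator in Eq. 5 always has $\operatorname{err}\le C$, and*
$$
\frac1u\sum_{i=1}^u\Pr\big[\operatorname{err}(X_i)>Ch^{s-2p}\big]\le C\,F(h). \tag{8}
$$

*(b) Let $A$ be larger than a constant depending on $M,s,p,d,\bar d$. There is a $(d,\bar d)$-spread sample on which, almost surely, every method has $\operatorname{err}(X_i)\ge ch^{s-2p}$ for at least $c\,uF(h)$ indices $i$. This includes nonlinear methods that know $M$ and all the $P_i$.*

To read off rates, write $F(h)=\min\{1,(h_u/h)^b\}$, where
$$
b=\bar d-\beta d,\qquad h_u=u^{-(1-\beta)/b}.
$$
The *typical error* is then $h_u^{s-2p}$: for every $\delta>0$, all but an expected fraction $\delta$ of the points have error at most $C_\delta h_u^{s-2p}$. When $d=\bar d$, this is $u^{-(s-2p)/d}$, with no logarithmic factor. The tail is polynomial, so high moments behave differently.

**Corollary 1.** *Let $A$ be as in Theorem 1(b), and let $\kappa>0$ satisfy $\kappa(s-2p)\ne b$. With constants also depending on $\kappa$,*
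$$
\inf_{\text{methods}}\ \sup_{(d,\bar d)\text{-spread}}\ \mathbb E\,\frac1u\sum_i\operatorname{err}(X_i)^\kappa\ \asymp\ h_u^{\min\{\kappa(s-2p),\,b\}}.
$$
*The estimator in Eq. 5 attains this rate without knowing $d$, $\bar d$, $A$ or $\kappa$.*

**Table 1.** Minimax rates for $\Delta f$ when $f$ has a Lipschitz Hessian. The first row is the setting of [13] and follows from Propositions 1 and 2 below.

| Assumption on $P$ | Typical error | Mean squared error |
|---|---|---|
| Strong density | $u^{-1/m}$ | $u^{-2/m}$ |
| Density bounded above | $u^{-1/m}$ | $u^{-3/(2m+1)}$ |
| $(d,d)$-spread | $u^{-1/d}$ | $u^{-3\theta/(2m-2+3\theta)}$ |
| Eq. 6 only | $u^{-3\theta/(3m\theta+2(m-1)(1-\theta))}$ | $u^{-3\theta/(2m-2+3\theta)}$ |

## 4. Fixed points and identically distributed data

At a point where the distribution has enough mass, the same estimator has exponential confidence.

**Proposition 1.** *Assume Eq. 6 with $d>m-1$. Let $X\in M$, $a>0$ and $0<h\le1$ satisfy $P(\mathcal B(X,h))\ge ah^d$. Then $\operatorname{err}(X)\le C_ah^{s-2p}$ with probability at least $1-Ce^{-auh^d/4}$.*

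Under the strong density assumption, this applies with $d=m$ at every point of the support and every scale. The case $s=3$, $p=1$ gives the rate and the form of confidence in Eq. 1, with $\|f\|_{C^s}$ in place of $\gamma$. It includes the error of estimating the geometry, and no radius has to be chosen.

The next result shows that both the threshold $m-1$ and the rate $u^{-(s-2p)/d}$ are sharp already for i.i.d. data.

**Proposition 2.** *(a) For every sample satisfying Eq. 6, every method, and every $i$, we have $\operatorname{err}(X_i)\ge cu^{-(s-2p)/d}$ with probability at least $1/2$.*

*(b) There is a law satisfying Eq. 6 with $d=m-1$ such that, on i.i.d. samples of any size, every method has $\operatorname{err}(X_i)\ge c$ for all $i$.*

Finally, hypersurfaces are the only obstruction to convergence. By a *Lipschitz hypersurface* we mean the image in a chart of a Lipschitz graph over a hyperplane.

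**Proposition 3.** *Let $X_1,X_2,\dots$ be i.i.d. from an arbitrary law $P$ on $M$. There is a deterministic countable union $Z$ of Lipschitz hypersurfaces such that, almost surely, the estimator in Eq. 5 has $\operatorname{err}(X)\to0$ for every $X\in\operatorname{supp}P\setminus Z$.*

## 5. Discussion

The lower bound in Theorem 1(b) uses a stratified sample. All upper bounds hold for i.i.d. samples, and the typical error is optimal for them when $d=\bar d$. The Remark in Sec. E shows that our tail bound for the growth function is also attained by i.i.d. samples. We do not claim that $F$ is the minimax tail within the i.i.d. subclass when $m\ge2$. A method might do better there by propagating information from rare, tight clusters of points.

Like Eq. 1, our results concern consistency on exact function values. They imply that $\frac1u|B\,f|_{\mathcal X}|^2$ differs from $\frac1u\sum_i(\Delta^pf(X_i))^2$ by at most $\frac Cu\|f\|_{C^s}^2\sum_i\operatorname{err}(X_i)$. They do not address label noise or the convergence of minimizers of the regularized risk.

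The matrix $B$ is sparse, but building it takes $\binom nm+1$ linear programs per point, each of size linear in $u$. We have not optimized this cost or the constants.

## 6. Conclusion

Sparse estimation of $\Delta^p$ on an unknown manifold needs neither a lower density bound nor a regular support. An upper mass bound with exponent above $m-1$ suffices. Under this condition, one estimator attains the minimax error distribution over independent samples, up to constants.

---

# Supplemental material

**Notation.** Finite atlases give equivalent norms, so we may choose a convenient one. We use parametrizations $\Phi:U\to M$, where $U\subset\mathbb R^m$ is the open ball of radius $10m$ about $0$. Each $\Phi$ extends to a parametrization of a neighborhood of $\overline U$, so it is bi-Lipschitz and has bounded $C^s$ norm. The images of the unit ball cover $M$.

We work in one chart at a time. Put $Y_i=\Phi^{-1}(X_i)$ when $X_i\in\Phi(U)$. Other points impose no constraint in the definitions below. Let $\nu(E)=\sum_i\Pr[Y_i\in E]$. Under Eq. 6,
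$$
\nu(\mathcal B(y,r))\le Cur^d. \tag{9}
$$
For $q\in\mathcal P$, $r>0$ and $v\in\mathbb R^m$, define
$$
[q]=\max_{|\alpha|\le j}|q_\alpha|,\qquad \|q\|_r=\max_\alpha|q_\alpha|r^{|\alpha|},\qquad V(v,q)=\{y:|q(y-v)|>|y-v|^s\}.
$$
Note that $\|q\|_r\ge[q]r^j$ for $r\le1$. Our version of the growth function of [11] is
$$
\rho(v)=\max\{[q]:\ \|q\|\le1,\ \text{no }Y_i\text{ lies in }V(v,q)\}\in[0,1].
$$

## A. Reduction to the growth function

**Lemma 1.** *For any finite $\mathcal X\subset M$ and any $X=\Phi(v)$ with $|v|\le1$, the estimator in Eq. 5 has $\operatorname{err}(X)\le C\rho(v)$.*

*Proof.* Let $\|f\|_{C^s}\le1$. Put $\Psi(y)=\Phi(v+y)-X$ and $\tilde f(y)=f(\Phi(v+y))-f(X)$, and write $\rho=\rho(v)$.

*The patch is bounded.* By the Cauchy–Binet formula, some coordinate projection $\pi_0$ has $|\det\pi_0D\Psi(0)|\ge c$. Hence $\pi_0\Psi$ has a local inverse $\iota$ with bounded $C^s$ norm on a ball of radius $c$. Let $\varphi_0$ and $q_0$ be the degree-$\ell$ Taylor polynomials of $\Psi\circ\iota$ and $\tilde f\circ\iota$ at $0$. Then $\pi_0\circ\varphi_0=\mathrm{id}$ and
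$$
|z_i-\varphi_0(\pi_0z_i)|+|f(X_i)-f(X)-q_0(\pi_0z_i)|\le C|z_i|^s.
$$
This follows from Taylor's theorem for small $|z_i|$, and from boundedness otherwise. So the minimizer $(\pi,\varphi)$ in Eq. 3 has $\Lambda\le C$. Since $D\varphi^\top D\varphi\succeq I$, we also have $|b_\alpha|\le C$.

*The error is bounded.* Let $q_f$ be the truncation of $q_0\circ\pi_0\circ\varphi$ to degree $\ell$. By Eq. 3 and $\ell+1\ge s$,
$$
\|q_f\|\le C,\qquad |f(X_i)-f(X)-q_f(\pi z_i)|\le C|z_i|^s. \tag{10}
$$
If $\omega$ is the minimum of Eq. 4, it follows that
$$
|\widehat{\Delta^p}f(X)-\Delta_\varphi^pq_f(0)|\le C\omega. \tag{11}
$$
The choice $W=0$ shows that $\omega\le C$. Thus $\operatorname{err}(X)\le C$, and we may assume that $\rho$ is below a small constant.

*Comparison of derivatives.* Suppose that $g$ has bounded $C^s$ norm on $U-v$, that $g(0)=0$, and that $|g(Y_i-v)|\le C|Y_i-v|^s$ for all $Y_i$. Its Taylor polynomial, divided by a constant, is admissible in the definition of $\rho$. Therefore
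$$
|\partial^\alpha g(0)|\le C\rho\qquad(|\alpha|\le j). \tag{12}
$$
Put $\sigma=\pi\circ\Psi$. By Eqs. 3 and 10, this applies to $\tilde f-q_f\circ\sigma$ and to each component of $\Psi-\varphi\circ\sigma$. In particular, $D\varphi(0)D\sigma(0)=D\Psi(0)+O(\rho)$. For small $\rho$, the matrix $D\sigma(0)$ therefore has a bounded inverse. So $\sigma$ is a local diffeomorphism, and the derivatives of $\sigma^{-1}$ at $0$ up to order $j$ are bounded.

Linear programming duality gives
$$
\omega=\max\Big\{\sum_\alpha b_\alpha q_\alpha:\ \|q\|\le1,\ |q(\pi z_i)|\le|z_i|^s\text{ for all }i\Big\}.
$$
For each such $q$, Eq. 12 applies to $q\circ\sigma$, and the chain rule gives $[q]\le C\rho$. Since $b_\alpha=0$ for $|\alpha|>j$, we obtain $\omega\le C\rho$.

For an immersion $\Theta$, the number $\Delta_\Theta^pg(0)$ is a smooth function of the derivatives of $\Theta$ and $g$ at $0$ up to order $2p$. It is also invariant under reparametrization. Hence Eq. 12 gives
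$$
\Delta^pf(X)=\Delta^p_\Psi\tilde f(0)=\Delta^p_{\varphi\circ\sigma}(q_f\circ\sigma)(0)+O(\rho)=\Delta_\varphi^pq_f(0)+O(\rho).
$$
Together with Eq. 11, this proves the lemma. ∎

## B. From the sample to a deterministic depth

For $0<t\le1$, define the *depth*
$$
H_t(v)=\min\{\nu(V(v,q)):\ \|q\|\le1,\ [q]\ge t\}.
$$
By Fatou's lemma, $\nu(V(v,q))$ is lower semicontinuous in $(v,q)$. So the minimum is attained and each set $\{H_t\le K\}$ is closed. On this set, the lexicographically least $q$ with $\|q\|\le1$, $[q]\ge t$ and $\nu(V(v,q))\le K$ is a Borel function of $v$.

The next proof adapts the exponential decay argument of computational geometry [2, 7, 9] to non-identical laws. It uses a stable compression scheme in the sense of [5].

**Lemma 2.** *For fixed $v$, $\Pr[\rho(v)>t]\le C\exp(-H_t(v)/2)$.*

*Proof.* If $\rho(v)>t$, rescaling a maximizer shows that, for some $|\alpha|\le j$, the convex system
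$$
q_\alpha=t,\qquad\|q\|\le1,\qquad Y_i\notin V(v,q)\quad(i\in I)
$$
is feasible for $I=[u]:=\{1,\dots,u\}$. By a union bound, we may fix $\alpha$.

When the system for $I$ is feasible, let $q_I$ be its unique solution with least Euclidean coefficient norm. There is $J\subset I$ with $|J|\le k$ and $q_J=q_I$. To see this, apply Helly's theorem in the hyperplane $\{q_\alpha=t\}$ to the sample constraints together with the convex set of $q$ that have $\|q\|\le1$ and smaller Euclidean norm than $q_I$.

Let $J(I)$ be the first such $J$ in a fixed ordering of the subsets of $[u]$. If $J(I)\subset I'\subset I$, then $q_{I'}=q_I$, and so
$$
J(I')=J(I). \tag{13}
$$

Fix $J$ with $|J|\le k$, and condition on values of $(X_i)_{i\in J}$ for which $q_J$ exists. For $i\notin J$, put $a_i=\Pr[Y_i\in V(v,q_J)]$. Then $\sum_{i\notin J}a_i\ge H_t(v)-k$. If some $a_i=1$, the event $J([u])=J$ has probability zero. Otherwise, let $\zeta$ be its probability given that no $Y_i$ with $i\notin J$ lies in $V(v,q_J)$. Independence and Eq. 13 give, for every $I\supset J$,
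$$
\Pr[J([u])=J]=\zeta\prod_{i\notin J}(1-a_i),\qquad \Pr[J(I)=J]\ge\zeta\prod_{i\in I\setminus J}(1-a_i).
$$
Let $R$ be an independent, uniformly random subset of $[u]$. Averaging the inequality over $I=R$ yields
$$
\Pr[J(R)=J]\ge2^{-k}\zeta\prod_{i\notin J}(1-a_i/2).
$$
Since $1-a\le(1-a/2)e^{-a/2}$ on $[0,1]$,
$$
\Pr[J([u])=J]\le2^ke^{-(H_t(v)-k)/2}\,\Pr[J(R)=J].
$$
Remove the conditioning and sum over $J$. The events $J(R)=J$ are disjoint, so their probabilities sum to at most one. ∎

## C. The set of points with small depth

Call $\lfloor\log_2|y|\rfloor$ the *scale* of a vector $y\ne0$. We show that each polynomial is large on a cone, apart from boundedly many scales. Cones with boundedly many exceptional scales were used by Martikainen and Orponen [16] to find Lipschitz graphs.

**Lemma 3.** *There are $c_1\in(0,1)$, an integer $N_1$, and a finite set $\Xi$ of unit vectors, depending only on $m$ and $\ell$, with the following property. Each nonzero $q\in\mathcal P$ has a direction $\xi(q)\in\Xi$, Borel in $q$, and at most $N_1$ exceptional scales, such that*
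$$
|q(y)|\ge c_1\|q\|_{|y|}
$$
*whenever $y\neq0$ has a non-exceptional scale and $\operatorname{dist}(y,\mathbb R\xi(q))\le c_1|y|$.*

*Proof.* Let $q^{(1)},\dots,q^{(\ell)}$ be the homogeneous parts of $q$. For any tuple of nonzero homogeneous polynomials, there is a unit vector at which none vanishes. By compactness of the product of their unit spheres, there are a finite set $\Xi$ and $c>0$ such that, for each $q$, some $\xi\in\Xi$ has $|q^{(a)}(\xi)|\ge2c\|q^{(a)}\|$ for all $a$. Let $\xi(q)$ be the first such vector. If $c_1\le c/2$ is small, then on the cone in the statement,
$$
c\|q^{(a)}\||y|^a\le|q^{(a)}(y)|\le C\|q^{(a)}\||y|^a.
$$
The conclusion follows when the largest of the numbers $\|q^{(a)}\||y|^a$ exceeds each of the others by the factor $2\ell C/c$. For each pair of nonzero parts, the radii at which their two numbers are within this factor form an interval with bounded ratio of endpoints. These intervals meet boundedly many scales. ∎

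**Lemma 4.** *Let $0<r\le R$ and $K>0$, and let $E$ be a Borel subset of a ball of radius $R$. Suppose that a Borel map $x\mapsto q_x\in\mathcal P\setminus\{0\}$ satisfies, for every $x\in E$,*
$$
\nu\big\{y\in E:\ |y-x|\le r\ \text{ or }\ |q_x(y-x)|\ge c_1\|q_x\|_{|y-x|}\big\}\le K. \tag{14}
$$
*Then $\nu(E)\le CK(R/r)^{m-1}$.*

*Proof.* We begin with a counting fact. If each point of a finite set in $\mathbb R^m$ sees the other points at no more than $N$ scales, then the set has at most $C_m^N$ points. This is clear for $N=0$. If the diameter is $\delta>0$, split the set into $C_m$ parts of diameter at most $\delta/4$. Each point has another point at distance at least $\delta/2$, so it sees at most $N-1$ scales within its own part. Induction proves the fact.

Put $N_2=C_m^{N_1}+1$. For each $\xi\in\Xi$, cover the ball by $C(R/r)^{m-1}$ tubes of radius $c_1r/2$ parallel to $\xi$. Let $E'$ consist of the points $x\in E$ in one such tube with $\xi(q_x)=\xi$. It suffices to show that $\nu(E')\le N_2^2K$.

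Suppose not, and draw $N_2$ independent points from the normalized restriction of $\nu$ to $E'$. By Eq. 14 and a union bound, with positive probability every ordered pair $(x,y)$ of different draws satisfies
$$
|y-x|>r,\qquad |q_x(y-x)|<c_1\|q_x\|_{|y-x|}.
$$
Both points lie in the tube, so $\operatorname{dist}(y-x,\mathbb R\xi)\le c_1r\le c_1|y-x|$. By Lemma 3, the scale of $y-x$ is exceptional for $q_x$. Each of these $N_2$ distinct points thus sees at most $N_1$ scales, contradicting the counting fact. ∎

For the rest of this section, assume Eq. 9. For a polynomial $Q$ of degree at most $\ell$, write $Q_x=Q(x+\cdot)-Q(x)\in\mathcal P$. The following sublevel estimate is of the Vitushkin type used in [10, 19].

**Lemma 5.** *Let $0<w\le R$, $\eta>0$ and $\lambda\ge1$. In any ball of radius $R$, the set of $x$ with $|Q(x)|\le\lambda\eta$ and $\|Q_x\|_w\ge\eta$ has $\nu$-measure at most $C_\lambda uR^{m-1}w^\theta$.*

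*Proof.* Put $r=3\lambda w/c_1$. If $x,y$ belong to the set and $|y-x|>r$, then
$$
c_1\|Q_x\|_{|y-x|}\ge c_1\frac{|y-x|}{w}\eta>3\lambda\eta>|Q(y)-Q(x)|=|Q_x(y-x)|.
$$
By Eq. 9, Eq. 14 holds with $q_x=Q_x$ and $K=Cur^d$. Apply Lemma 4 in a ball of radius $3\lambda R/c_1$. ∎

Given $h\le1$ with $uh^d\ge1$, define
$$
t=h^{s-j},\qquad \tau=(uh^d)^{-j/(j(m-1)+s\theta)},\qquad \epsilon=h\tau,\qquad w=h\tau^{s/j}.
$$
Then $w\le\epsilon\le h$, and direct substitution gives
$$
tw^j=\epsilon^s,\qquad u\epsilon^{m-1}w^\theta=1,\qquad (h/\epsilon)^{m-1}=(uh^d)^\beta. \tag{15}
$$

**Lemma 6.** *For $K\ge1$, the set $E=\{H_t\le K\}$ has $\nu$-measure at most $CK(uh^d)^\beta$ in every ball of radius $h$.*

*Proof.* For $x\in E$, choose $q_x$ as in Sec. B, so that $\|q_x\|\le1$, $[q_x]\ge t$ and $\nu(V(x,q_x))\le K$.

*Step 1: $\nu(E\cap\mathcal B)\le CK$ for every ball $\mathcal B$ of radius $\epsilon$.* We replace the polynomials $q_x$ by boundedly many, using a barycentric spanner [4]. The polynomials $q_x(\cdot-x)$, for $x\in E\cap\mathcal B$, form a bounded family whose span has dimension $k'\le k+1$. Choose members $Q^a=q_{x_a}(\cdot-x_a)$, $a\le k'$, whose absolute determinant in this span is at least half the supremum. By Cramer's rule, every member is a combination of the $Q^a$ with coefficients in $[-2,2]$.

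It follows that $q_x$ is such a combination of the $(Q^a)_x$. Since $\|q_x\|_w\ge tw^j=\epsilon^s$, each $x\in E\cap\mathcal B$ has an index $a$ with
$$
\|(Q^a)_x\|_w\ge\epsilon^s/(2k+2).
$$
Unless $x\in V(x_a,q_{x_a})$, we also have $|Q^a(x)|\le(2\epsilon)^s$. Lemma 5 and Eq. 15 give
$$
\nu(E\cap\mathcal B)\le(k+1)K+Cu\epsilon^{m-1}w^\theta\le CK.
$$

*Step 2: balls of radius $h$.* Choose $c_2\in(0,1)$ with $c_2^{s-j}<c_1$. Split the part of $E$ in the ball into $C$ Borel pieces of diameter at most $c_2h$. If $x\ne y$ lie in one piece and $y\notin V(x,q_x)$, then
$$
|q_x(y-x)|\le|y-x|^s<c_1t|y-x|^j\le c_1\|q_x\|_{|y-x|}.
$$
By Step 1, each piece satisfies Eq. 14 with $r=\epsilon$ and with $CK$ in place of $K$. Lemma 4 bounds its measure by $CK(h/\epsilon)^{m-1}=CK(uh^d)^\beta$. ∎

## D. Upper bounds

*Proof of Theorem 1(a).* Lemma 1 gives $\operatorname{err}\le C$. If $uh^d<1$, then $(uh^d)^\beta>uh^d\ge uh^{\bar d}$, so $F(h)=1$ and Eq. 8 is trivial.

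Otherwise, fix a chart and put $t=h^{s-j}$. Given $Y_i=v$, the $i$-th constraint in $\rho(v)$ is void. The other points remain independent, and omitting $P_i$ lowers the depth by at most one. Lemma 2 therefore gives
$$
\sum_i\Pr\big[|Y_i|\le1,\ \rho(Y_i)>t\big]\le C\int e^{-H_t/2}\,d\nu\le C\sum_{K=1}^\infty e^{-K/2}\,\nu\{H_t\le K\}.
$$
The support of $\nu$ is covered by $Ch^{-\bar d}$ balls of radius $h$. By Lemma 6, the right side is at most $Ch^{-\bar d}(uh^d)^\beta$. Sum over the charts, apply Lemma 1, and divide by $u$. ∎

*Proof of Proposition 1.* Write $X=\Phi(v)$ with $|v|\le1$, and put $t=Th^{s-j}$ for a large constant $T$ depending on $a$. If $t>1$, Lemma 1 suffices. Otherwise $h$ is small, so $\nu(\mathcal B(v,R))\ge auh^d$ for some $R=Ch\le1$.

Let $[q]\ge t$ and $Q=q(\cdot-v)$. Translations by at most $R$ act on polynomials modulo constants, and they and their inverses are uniformly bounded in $\|\cdot\|_R$. Hence, for $x\in\mathcal B(v,R)$ and $0<\delta\le1$,
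$$
\|Q_x\|_{\delta R}\ge c\delta^\ell\|q\|_R\ge c\delta^\ell tR^j\ge R^s,
$$
provided that $T$ is large in terms of $\delta$. On $\mathcal B(v,R)\setminus V(v,q)$ we have $|Q|\le R^s$. By Lemma 5, this set has measure at most $CuR^d\delta^\theta$. Choose $\delta$ so that this is at most $auh^d/2$. Then $H_t(v)\ge auh^d/2$, and Lemmas 1 and 2 finish the proof. ∎

*Proof of Proposition 3.* In a chart, let $S=\Phi^{-1}(\operatorname{supp}P)$. Let $Z_\Phi$ be the set of $v\in S$ for which some nonzero $q\in\mathcal P$ has $S\cap V(v,q)=\emptyset$.

Almost surely, the $Y_i$ are dense in $S$. As $u$ grows, the admissible polynomials in $\rho(v)$ form decreasing compact sets. If $\rho(v)\not\to0$, their intersection contains some $q\ne0$. Since $V(v,q)$ is open, it then misses $S$. Thus $\rho(v)\to0$ for all $v\in S\setminus Z_\Phi$, and Lemma 1 applies.

Let $v\in Z_\Phi$, with polynomial $q$. We have $\|q\|_r\ge\|q\|r^\ell$ for $r\le1$, and $s>\ell$. By Lemma 3, there are $\xi\in\Xi$ and an integer $N$ such that
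$$
\operatorname{dist}(y-v,\mathbb R\xi)>c_1|y-v|\qquad\text{for all }y\in S\text{ with }0<|y-v|\le1/N.
$$
Split $Z_\Phi$ according to $(\xi,N)$, and then into pieces of diameter at most $1/N$. On each piece, the projection onto $\xi^\perp$ has a Lipschitz inverse. So each piece lies in a Lipschitz graph. ∎

## E. Lower bounds

If $g$ vanishes on $\mathcal X$, any method gives the same output at $X_i$ for the two functions $\pm g/\|g\|_{C^s}$. Hence
$$
\operatorname{err}(X_i)\ge|\Delta^pg(X_i)|/\|g\|_{C^s}. \tag{16}
$$
We build $g$ in a chart, with support in $[-2,5]^m$, and extend it by zero. This changes its norm by a bounded factor.

Write $y=(y',y_m)$. In the chart, $\Delta^p$ has bounded coefficients and annihilates constants. Its coefficient of $\partial_m^j$ is $(G^{mm})^p\ge c$, where $(G^{ab})$ is the inverse metric. Fix a smooth function $\chi$ supported in $(-1,2)$ and equal to one near $[0,1]$. For a vector argument, $\chi$ denotes the product over the coordinates.

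*Proof of Theorem 1(b).* Since $F=1$ on $(0,h_u]$, we may assume that $h\ge h_u$. Then $uh^d\ge1$, and we use $t,\epsilon,w$ from Eq. 15.

*The sample.* For $0<\vartheta\le1$, let $\mathcal C_\vartheta\subset[0,1]$ be the two-piece Cantor set with ratio $2^{-1/\vartheta}$, so that $\mathcal C_1=[0,1]$. Its natural probability measure $\mu_\vartheta$ gives mass $\asymp r^\vartheta$ to each interval of radius $r\le1$ centered in $\mathcal C_\vartheta$.

Put $\bar\theta=\bar d-m+1$, and let $\mathcal A$ be a maximal $4h$-separated subset of $\mathcal C_{\bar\theta}$. Then $|\mathcal A|\asymp h^{-\bar\theta}$, and an interval of length $r\ge h$ contains at most $C(r/h)^{\bar\theta}$ of its points. The set of *sites*
$$
\big((4\epsilon\mathbb Z)^{m-1}\cap[0,1]^{m-1}\big)\times\mathcal A
$$
has $N\asymp\epsilon^{1-m}h^{-\bar\theta}=uF(h)$ elements.

Take independent $T_i$ uniform on $[0,1]^{m-1}$ and $\zeta_i\sim\mu_\theta$. Assign distinct sites $x_i$ to the indices $i\le N':=\min\{u,N\}$. For a small constant $\delta\in(0,1)$, set
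$$
Y_i=x_i+(\epsilon T_i,\ \delta w\zeta_i)\quad(i\le N'),\qquad Y_i=(T_i,\ 4+\zeta_i)\quad(i>N'),
$$
and let $X_i=\Phi(Y_i)$. The first $N'$ points lie in thin layers, with at most one point per cell.

*The sample is spread.* The indices $i>N'$ contribute at most $Cur^d$ to the $\nu$-mass of a ball of radius $r$. Consider the other indices. A ball of radius $r\le h$ meets at most one layer, so by Eq. 15 their contribution is at most
$$
C(r/\epsilon)^{m-1}\big(r/(\delta w)\big)^\theta=C\delta^{-\theta}ur^d.
$$
For $h<r\le1$, their contribution is at most $C(r/\epsilon)^{m-1}(r/h)^{\bar\theta}\le CNr^{\bar d}\le Cur^d$. This proves Eq. 6.

The last coordinate of the support lies in $(\mathcal A+\delta w\,\mathcal C_\theta)\cup(4+\mathcal C_\theta)$. The second set is covered by $Cr^{-\theta}\le Cr^{-\bar\theta}$ intervals of length $r$. For $r\ge h$, the first set needs at most $Cr^{-\bar\theta}$ intervals, because it lies within $h$ of $\mathcal C_{\bar\theta}$. For $r<h$, it needs at most $Ch^{-\bar\theta}(h/r)^\theta\le Cr^{-\bar\theta}$. The other coordinates contribute a factor $Cr^{1-m}$, which proves the covering condition.

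*A function that vanishes on the sample.* Define
$$
g_0(y)=t\,\chi(y'/2)\sum_{a\in\mathcal A}(y_m-a)^j\chi\Big(\frac{y_m-a}{h}\Big),\qquad g(y)=g_0(y)-\sum_{i\le N'}g_0(Y_i)\,\chi\Big(\frac{y-x_i}{\epsilon}\Big).
$$
Within each sum, the supports are disjoint. After multiplication by $t$, the terms of the first sum are fixed profiles of width $h$ and amplitude $th^j=h^s$. The terms of the second sum have width $\epsilon$ and amplitude at most $tw^j=\epsilon^s$. Hence $\|g\|_{C^s}\le C$.

The function $g$ vanishes where $y_m\ge4$. Near $Y_i$ with $i\le N'$, it equals $t(y_m-a)^j-g_0(Y_i)$, where $a$ is the last coordinate of $x_i$. So $g$ vanishes on the whole sample. The last coordinate of $Y_i$ is within $\delta$ of $a$, and therefore
$$
\Delta^pg(X_i)\ge t(c-C\delta)\ge ct/2\qquad(i\le N')
$$
for small $\delta$. Since $N'\ge cuF(h)$, Eq. 16 finishes the proof. ∎

*Proof of Corollary 1.* By Theorem 1(a), the risk of our estimator is at most
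$$
C\int_0^1h^{\kappa(s-j)-1}\min\{1,(h_u/h)^b\}\,dh\le Ch_u^{\min\{\kappa(s-j),\,b\}}.
$$
Theorem 1(b) with $h=h_u$ and with $h=1$ gives the lower bounds $ch_u^{\kappa(s-j)}$ and $ch_u^b$. ∎

*Proof of Proposition 2.* (a) Put $r=(2Au)^{-1/d}$. Given $X_i=\Phi(v)$ with $|v|\le1$, the expected number of other points within distance $r$ is at most $1/2$. When there are none, apply Eq. 16 to
$$
g(y)=r^{s-j}(y_m-v_m)^j\chi\big((y-v)/(cr)\big)
$$
with $c$ small. This function vanishes on the sample, has bounded norm, and has $\Delta^pg(X_i)\ge c'r^{s-j}$.

(b) Let $P$ be the image under $\Phi$ of the uniform law on $[0,1]^{m-1}\times\{0\}$, and apply Eq. 16 to $g(y)=y_m^j\chi(y)$. ∎

**Remark.** Draw $u$ i.i.d. points from the mean law in the proof of Theorem 1(b). A given point is alone in one of the $N'$ cells with probability $\frac{N'}u(1-\frac1u)^{u-1}\ge cF(h)$. In that event, $q(y)=ty_m^j$ is admissible for $\rho$ at that point. Indeed, other points of the same layer are at distance at least $\epsilon$ and have $|q|\le\epsilon^s$. All remaining points are at distance at least $h$, where $t|y|^j\le|y|^s$. So $\Pr[\rho(Y_i)\ge h^{s-j}]\ge cF(h)$ also for i.i.d. data.
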